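# Buffered AUC and Monotone Lower Bounds of AUC with Boundedly Many Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract** Buffered AUC (bAUC) is the tightest quasi-concave lower bound of AUC that depends only on the law of the ranking error. We ask how much can be gained by tolerating several local maxima. We consider monotone, law-invariant lower bounds whose superlevel sets meet every segment in at most $k$ intervals, with no assumption of continuity or additivity. If such a metric is defined for all bounded errors, or is scale invariant, it never exceeds bAUC, however large $k$ is. If it is defined for all errors in a fixed range $[-R,R]$, and $k\ge2$, it never exceeds the larger of bAUC and $k(k-1)$ times the scored AUC normalized to that range. The factor cannot be reduced below $(k-1)^2$. Reaching a fixed level strictly between bAUC and AUC at a fixed bounded error takes $k=\Theta(\sqrt R)$. We also extend the minimality of Conditional Value-at-Risk to the corresponding class of nonconvex risk measures.

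**Keywords** Buffered AUC · Buffered Probability of Exceedance · Scored AUC · Local Maxima · Conditional Value-at-Risk · Gaussian Quadrature

## 1 Introduction

The AUC of a scoring function is the probability that its ranking error is negative. As a function of the weights of a linear classifier, it can have many local maxima. Norton and Uryasev [15] proposed to maximize bAUC instead. Their Proposition 2, based on [13], identifies bAUC as the largest law-invariant quasi-concave lower bound of AUC. This property continues to motivate its use [16].

The gap between the two metrics can nevertheless be large, since one sufficiently bad pair drives bAUC to zero. Quasi-concavity is also a demanding requirement. One might accept two local maxima along a line, or a hundred, in return for a tighter metric.

We show that this exchange is impossible for monotone law-invariant metrics defined on all bounded errors. If such a lower bound of AUC exceeds bAUC at a single error distribution, then its superlevel sets have arbitrarily many components, already for linear classifiers with two features.

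When the metric need only be defined for errors in $[-R,R]$, an exchange becomes possible, and we find its rate. The relevant quantity is the scored AUC (sAUC) of Wu and Flach [18], which appears in [15] as an experimental competitor. Allowing $k\ge2$ components per segment, we prove

$$g\le\max\{bAUC,\ k(k-1)\,sAUC_R\}.$$

We construct metrics showing that the best factor is at least $(k-1)^2$. Thus the constant is asymptotically sharp, and the inequality fails once one more component is allowed.

The closest earlier results are the quasi-concave case [13, 15] and the minimality of Conditional Value-at-Risk (CVaR) among law-invariant coherent or convex risk measures dominating the quantile [7, 8, 10]. These rest on consistency with the convex order, a property studied in [14]. It can fail as soon as two components are allowed, as sAUC shows. Examples with many local minima are known for additive losses [2], and a related conflict between expressiveness and benign landscapes is known for model classes [4]. Here the metric is an arbitrary monotone functional of a distribution, and bAUC turns out to be the exact threshold for bounded complexity.

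The proof adapts several known devices. We linearize the boundary of a superlevel set in the space of distributions, in the spirit of Machina's local utility functions [12]. We then use separation and smoothing arguments familiar from universal approximation [5, 11]. The constants come from quadrature inequalities for higher-order convex functions [3], together with a rule that has one node outside the interval of integration.

Section 2 defines the metrics. Section 3 gives the limits on their tightness, and Section 4 gives matching constructions. Section 5 provides an explicit sample size for metrics that are insensitive to outliers. The main technical proof is in the appendices.

## 2 Lower Bounds of AUC

### 2.1 AUC, bAUC and sAUC

A scoring function $h$ has ranking error $\xi=h(X^-)-h(X^+)$, where $X^+$ and $X^-$ are independent instances of the two classes. Every law on $\mathbb R$ arises in this way. Writing $[x]^+=\max\{x,0\}$, we have

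$$AUC(\xi)=P(\xi<0),\qquad bAUC(\xi)=1-\bar p_0(\xi),\qquad \bar p_0(\xi)=\inf_{a\ge0}E[a\xi+1]^+. \tag{1}$$

The last expression is the formula of [15, Proposition 1] for the Buffered Probability of Exceedance at zero. For $|\xi|\le R$, let

$$sAUC_R(\xi)=E[-\xi]^+/R.$$

For $R=1$, this is the scored AUC, apart from the treatment of ties.

By (1), bAUC is nonnegative and scale invariant. It vanishes if $E\xi\ge0$, and it equals AUC if $\xi\le0$ almost surely. It is also continuous in $L^1$ at every $\xi$ with $P(\xi>0)>0$, because only $a\le1/E[\xi]^+$ matters in the infimum.

### 2.2 Admissible Metrics and Modality

We work on an atomless probability space. Let $\mathscr S_R$ be the set of all random variables with values in $[-R,R]$.

**Definition 1.** A real function $g$ on $\mathscr S_R$, $L^\infty$ or $L^1$ is *admissible* if

1. $g(\xi)$ depends only on the law of $\xi$;
2. $\xi\le\eta$ almost surely implies $g(\xi)\ge g(\eta)$;
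3. $g\le AUC$.

**Definition 2.** The function $g$ is *$k$-modal* if, for all $\xi_0,\xi_1$ in its domain and all $c\in\mathbb R$, the set

$$\{t\in[0,1]:\ g((1-t)\xi_0+t\xi_1)\ge c\}$$

has at most $k$ connected components.

The case $k=1$ is quasi-concavity. A metric that is upper semicontinuous and has at most $k$ local maxima on each segment is $k$-modal. Both bAUC and $sAUC_R$ are admissible. The first is 1-modal, and the second is convex and hence 2-modal.

A *linear model* is a random affine function $\zeta(t)=Z_0+Z^Tt$, $t\in[0,1]^n$, with every $\zeta(t)$ in the domain of $g$. It is the ranking error of the weight vector $(1,t)$ when $X^+=0$ and $X^-=(Z_0,Z)$. The model is *finite* if $X^-$ has the empirical distribution of a finite sample.

## 3 Limits on $k$-Modal Lower Bounds

### 3.1 Errors in a Fixed Range

For $k\ge2$, put $\kappa=k(k-1)$ and

$$U_{k,R}(\xi)=\max\Big\{bAUC(\xi),\ E\min\{1,\ \kappa[-\xi]^+/R\}\Big\}.$$

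**Proposition 1.** *Let $k\ge2$, and let $g$ be admissible and $k$-modal on $\mathscr S_R$. Then, for all $\xi\in\mathscr S_R$,*

$$g(\xi)\le U_{k,R}(\xi)\le\max\{bAUC(\xi),\ k(k-1)\,sAUC_R(\xi)\}. \tag{2}$$

We derive this from a stronger statement: a single violation of (2) lets $g$ reproduce the sign patterns of polynomials.

**Proposition 2.** *Let $k\ge2$, let $g$ be admissible on $\mathscr S_R$, and suppose that $c:=g(\xi)>U_{k,R}(\xi)$ for some $\xi$. Let $A,B\subset[0,1]^n$ be nonempty and compact. Assume that some polynomial*

$$\Pi(t)=t_1^{2k}+\Pi_0(t),\qquad \deg\Pi_0<2k,$$

*is positive on $A$ and negative on $B$. Then there is a finite linear model with*

$$g(\zeta(t))\ge c\quad(t\in A),\qquad g(\zeta(t))<c\quad(t\in B). \tag{3}$$

*Proof.* See Appendix B. □

*Proof of Proposition 1.* The second inequality is immediate. Suppose that the first fails. Take $n=1$ and

$$\Pi(t)=\prod_{i=1}^{2k}\Big(t-\frac{2i-1}{4k}\Big).$$

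At $t=i/(2k)$, for $0\le i\le2k$, its sign is $(-1)^i$. Let $A$ consist of the points with even $i$, and $B$ of those with odd $i$. Then (3) gives a superlevel set with at least $k+1$ components. □

### 3.2 Unrestricted Errors

When the range is unrestricted, the second term of (2) disappears.

**Proposition 3.** *Let $g$ be admissible on $L^\infty$ or $L^1$, or admissible and scale invariant on $\mathscr S_R$. Suppose that $g(\xi)>bAUC(\xi)$ for some $\xi$. Then there is a level $c$ such that, for every $n$ and all disjoint nonempty compact sets $A,B\subset[0,1]^n$, some linear model satisfies (3). If $\xi$ is bounded, the model can be taken finite.*

*In particular, under any of these domain assumptions, an admissible metric that is $k$-modal for some finite $k$ satisfies $g\le bAUC$.*

*Proof.* **Case 1: $\xi$ is bounded.** Put $c=g(\xi)>0$. By the Stone–Weierstrass theorem, some polynomial $\Pi_1$ is positive on $A$ and negative on $B$. Choose $k\ge2$ with $2k>\deg\Pi_1$. For large $C$, the polynomial $t_1^{2k}+C\Pi_1$ has the same signs on $A\cup B$.

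For large $R$ we have $U_{k,R}(\xi)<c$, so Proposition 2 applies to the restriction of $g$ to $\mathscr S_R$. In the scale invariant case, keep $R$ fixed and replace $\xi$ by a small positive multiple.

**Case 2: $\xi$ is unbounded.** Since $AUC(\xi)>bAUC(\xi)$, we have $P(\xi>0)>0$. For $M>0$, let $\delta=P(\xi<-M)$. Given a bounded $\eta$, let $\hat\eta$ have law

$$P(\xi\in\cdot\,,\ \xi<-M)+(1-\delta)P(\eta\in\cdot\,).$$

Then $\tilde g(\eta)=(g(\hat\eta)-\delta)/(1-\delta)$ is admissible on $L^\infty$.

Let $\eta_M$ have the conditional law of $\min\{\xi,M\}$ given $\xi\ge-M$. Monotonicity gives $\tilde g(\eta_M)\ge(g(\xi)-\delta)/(1-\delta)$. As $M\to\infty$, we have $\delta\to0$, and the $\eta_M$ can be coupled to converge to $\xi$ in $L^1$. Hence $\tilde g(\eta_M)>bAUC(\eta_M)$ for some $M$. Apply Case 1 to $\tilde g$, and mix in the lower tail of $\xi$ as a part of the model that does not depend on $t$. □

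The same conclusion holds for risk measures. Let $q_\alpha$ be the lower $\alpha$-quantile and $\bar q_\alpha$ the superquantile, or CVaR.

**Proposition 4.** *Let $0<\alpha<1$. Let $\mathcal R:L^\infty\to\mathbb R$ be nondecreasing and law-invariant, with $\mathcal R\ge q_\alpha$. If $-\mathcal R$ is $k$-modal for some finite $k$, then $\mathcal R\ge\bar q_\alpha$.*

*Proof.* Suppose that $\mathcal R(X)<z<\bar q_\alpha(X)$. Set $g(\xi)=\alpha$ if $\mathcal R(\xi+z)\le\mathcal R(X)$, and $g(\xi)=0$ otherwise. In the first case $q_\alpha(\xi)<0$, so $AUC(\xi)\ge\alpha$. Thus $g$ is admissible and $k$-modal, and Proposition 3 gives $\bar p_0(X-z)\le1-\alpha$.

By continuity, however, $\bar q_{\alpha'}(X)\ge z$ for some $\alpha'<\alpha$. The definition of bPOE [15, Definition 1] then gives $\bar p_0(X-z)\ge1-\alpha'$, a contradiction. □

#### 3.2.1 Remark on the Assumptions

Monotonicity is necessary. Consider the metric equal to AUC when $E\xi^2=1$ and to zero otherwise. It is 2-modal, because a line meets a sphere in at most two points. It exceeds bAUC at a symmetric random sign.

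The bound $k$ must also be uniform over segments. The metric $E\tanh(-\xi)$ is admissible on $L^\infty$ and analytic along each segment, so its superlevel sets there have finitely many components. It exceeds bAUC when $\xi$ takes the values $-1$ and $3$ with probabilities $3/4$ and $1/4$.

As in [15], law invariance refers to the law of $\xi$. We do not cover metrics that use the two score distributions separately. See [9] for the difference between averaging independent summands separately and jointly.

## 4 Metrics That Nearly Attain the Limits

Let $0<y\le R$, and let $u$ be smooth and nonincreasing on $[-R,y]$, with $u(x)\le I_{x<0}$. Define

$$g_u(\xi)=\begin{cases}[Eu(\xi)]^+,&\text{if }\xi\le y\text{ almost surely},\\0,&\text{otherwise.}\end{cases}$$

This metric is admissible on $\mathscr S_R$.

**Lemma 1.** *If $u^{(2j)}\ge0$ for some $j\ge1$, then $g_u$ is $(j+1)$-modal.*

*Proof.* Along a segment $\xi_t$, the condition $\xi_t\le y$ holds on an interval. There $F(t)=Eu(\xi_t)$ satisfies $F^{(2j)}\ge0$. Levels $c\le0$ are trivial. If a level $c>0$ has at least $j+2$ components, the interval contains points $t_0<\dots<t_{2j}$ with $F(t_i)<c$ for even $i$ and $F(t_i)\ge c$ for odd $i$. The divided difference of $F$ at these points is negative, contradicting $F^{(2j)}\ge0$. □

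Both constructions below use a polynomial $p_j\ge0$ of degree $2j-2$ with

$$p_j(0)=j^2,\qquad\int_0^1p_j=1.$$

One can take $p_j(s)=j^2\prod_i(1-s/s_i)^2$, where the $s_i$ are the interior nodes of the $j$-point Radau rule on $[0,1]$ with a node at $0$. This rule is recalled in Appendix A.

### 4.1 The Factor in Front of sAUC

**Proposition 5.** *For $k\ge2$ and $0\le\kappa'<(k-1)^2$, there are an admissible $k$-modal metric $g$ on $\mathscr S_R$ and a two-valued error $\xi$ with $bAUC(\xi)=0$ and $g(\xi)>\kappa'\,sAUC_R(\xi)$.*

*Proof.* Rescale to $R=1$ and put $j=k-1$. Let $p=(1-\epsilon)p_j+\epsilon$, with $\epsilon\in(0,1)$ so small that $p(0)>\kappa'$. Fix $x\in(0,1)$ with $\int_0^xp>\kappa'x$, and define

$$v(s)=\int_0^s\big(p(z)-p(0)e^{-\omega z}\big)\,dz.$$

Choose $\omega>\max_{[0,1]}|p'/p|$ so large that $v(x)>\kappa'x$. On $[0,1]$ we then have $v'\ge0$, $0\le v\le1$ and $v^{(2j)}>0$. Also $v(0)=v'(0)=0$. By Lemma 1, the function

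$$u(z)=v\Big(\frac{y-z}{1+y}\Big)-v\Big(\frac y{1+y}\Big)$$

gives a $k$-modal metric for every $y\in(0,1)$.

Let $\xi=-x$ with probability $y/(x+y)$, and $\xi=y$ otherwise. Its mean is zero, so $bAUC(\xi)=0$. Moreover,

$$sAUC_1(\xi)=\frac{xy}{x+y},\qquad Eu(\xi)=\frac y{x+y}\,v\Big(\frac{x+y}{1+y}\Big)-O(y^2).$$

As $y\to0$, the ratio $g_u(\xi)/sAUC_1(\xi)$ tends to $v(x)/x>\kappa'$. □

### 4.2 Closing a Fixed Part of the Gap

The metric values in the preceding example are small. The square-root dependence on $R$ is also correct for gains of constant size.

**Proposition 6.** *Fix $\xi\in\mathscr S_1$ and $c$ with $bAUC(\xi)<c<AUC(\xi)$. Let $k(R)$ be the least $k$ such that some admissible $k$-modal metric on $\mathscr S_R$ has $g(\xi)\ge c$. Then $k(R)=\Theta(\sqrt R)$ as $R\to\infty$, with constants depending on $\xi$ and $c$.*

*Proof.* For large $R$, Proposition 1 gives $k(R)^2\ge cR$.

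For the upper bound, choose $\epsilon\in(0,1)$ with $P(\xi\le-\epsilon)-\epsilon\ge c$. Let $R\ge255$, $j=\lfloor\sqrt{R+1}/16\rfloor$ and $v(s)=\int_0^sp_j$. Markov's inequality on $[0,1]$ states that $\|q'\|_\infty\le2(\deg q)^2\|q\|_\infty$ for every polynomial $q$. Applied twice, it gives $|v''|\le64j^4$. Hence $v'\ge j^2/2$ on $[0,2/(R+1)]$.

The polynomial $V(x)=v((1-x)/(R+1))$ is nonincreasing on $[-R,1]$ and takes values in $[0,1]$ there. It satisfies

$$V(-\epsilon)-V(0)\ge\frac{\epsilon j^2}{2(R+1)}\ge\frac\epsilon{2048}.$$

Let $z_0$ be the midpoint of $V(0)$ and $V(-\epsilon)$, and put $H(z)=P(\mathrm{Binomial}(D,z)\ge Dz_0)$. This is a nondecreasing polynomial on $[0,1]$ of degree at most $D$. By Chebyshev's inequality, some $D$ depending only on $\epsilon$ gives $H(V(0))\le\epsilon/2$ and $H(V(-\epsilon))\ge1-\epsilon/2$.

Thus $u=H\circ V-\epsilon/2$ is nonincreasing and satisfies

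$$I_{x\le-\epsilon}-\epsilon\le u(x)\le I_{x<0}\qquad(-R\le x\le1).$$

With $y=1$, we obtain $g_u(\xi)\ge c$. Since $\deg u<2Dj$, Lemma 1 shows that $g_u$ is $(Dj+1)$-modal. □

## 5 Sample Size and Insensitivity to Outliers

Proposition 2 does not bound the size of its sample. We can give the optimal order for metrics that, unlike bAUC, stay away from zero whenever AUC is close to one.

**Proposition 7.** *Let $g$ be admissible on $L^\infty$, and let $p,c\in(0,1)$. Suppose that $g\ge c$ whenever $AUC\ge1-p$. For every $N$, there is a linear model with $n=1$, one positive instance and $N$ negative instances, in which $\{t:g(\zeta(t))\ge c\}$ has at least $\min\{p,c\}N$ components.*

On such a sample, a superlevel set of AUC itself has at most $N+1$ components.

*Proof.* Regard $g$ as a symmetric function of $N$ errors. For a sign vector $s\in\{-1,1\}^N$, define

$$f(s)=\lim_{b_1\to\infty}\cdots\lim_{b_N\to\infty}I_{g(s_1b_1,\dots,s_Nb_N)\ge c}.$$

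The iterated limit exists by monotonicity. Exchanging a plus sign with a minus sign of higher index cannot increase $f$. Indeed, if $b_i\le b_j$, then $(b_i,-b_j)\le(b_j,-b_i)$ coordinatewise.

Let $m=\lceil\min\{p,c\}N\rceil-1$. Then $f=1$ on vectors with at most $m$ plus signs, and $f=0$ on vectors with at most $m$ minus signs. In particular, $N>2m$.

Give the last $2m$ indices $i_1<\dots<i_{2m}$ the signs $+,-,\dots,+,-$. Change the remaining signs from minus to plus, one at a time. At some index $i_0<N-2m+1$, this changes a vector $s^0$ with $f=1$ into a vector $s^1$ with $f=0$. For $1\le l\le2m$, obtain $s^{l+1}$ from $s^l$ by flipping index $i_l$. The exchange property gives $f(s^l)=1$ for even $l$ and $f(s^l)=0$ for odd $l$.

Let error $i_l$ equal $s^0_{i_l}b_{i_l}(l+\tfrac12-t)$ for $0\le l\le2m$, and let every other error $i$ equal $s^0_ib_i$. At $t=0,\dots,2m+1$, the sign vector is $s^t$. Fixed positive factors do not affect the iterated limit. Choosing $b_1,\dots,b_N$ successively large therefore realizes all the values $f(s^t)$. This gives at least $m+1$ components, and we rescale $t$ to $[0,1]$. □

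## 6 Conclusion

Among monotone law-invariant lower bounds of AUC on unrestricted errors, bAUC stays tightest when quasi-concavity is weakened to any uniform bound on the number of modes. On a fixed range, the possible gain is governed by sAUC, with a best factor between $(k-1)^2$ and $k(k-1)$. We leave open the exact factor for each $k$, and the sample size needed in Proposition 2 for a general metric.

## Appendix A: Losses with an Even Derivative of Constant Sign

We use two classical quadrature rules on an interval of length $\ell$; see [6]. Both have positive weights.

- The $j$-point **Radau rule** is exact up to degree $2j-2$. It has one prescribed endpoint as a node, with weight $\ell/j^2$, and $j-1$ interior nodes.
- The $j$-point **Lobatto rule**, for $j\ge2$, is exact up to degree $2j-3$. Both endpoints are nodes, each with weight $\ell/(j(j-1))$.

We also use the Hermite remainder formula. If $p$ has degree less than $m$ and interpolates $f$ at $s_1,\dots,s_m$, counted with multiplicity, then

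$$f(s)-p(s)=\frac{f^{(m)}(z)}{m!}\prod_i(s-s_i)$$

for some $z$ in the convex hull of $s,s_1,\dots,s_m$.

Throughout this appendix, $k\ge2$, $L>0$, and $\psi:\mathbb R\to[0,\infty)$ is smooth and nondecreasing. We say that $\psi$ satisfies the *sign condition* on an interval if, on that interval,

$$\psi^{(2j)}\ge0\ \text{ for some }1\le j\le k,\qquad\text{or}\qquad\psi^{(2j)}\le0\ \text{ for some }1\le j\le k-1.$$

**Lemma 2.** *Suppose that $\psi$ satisfies the sign condition on $[-1,L]$. If $-1<x<y\le L$ and $\psi'(y)<\psi'(x)$, then $(x+1)\psi'(x)\le\kappa\psi(x)$.*

*Proof.* Write $f=\psi'\ge0$. All integrals are over $[-1,x]$, so $\int f\le\psi(x)$.

**Case 1: $f^{(2j-1)}\le0$, with $j\le k-1$.** Use the Radau rule with a node at $x$. Let $p$ interpolate $f$ once at $x$ and twice at each interior node. The remainder formula gives $f\ge p$ on $[-1,x]$. Hence

$$\int f\ge\int p\ge\frac{(x+1)f(x)}{j^2},$$

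and $j^2\le\kappa$.

**Case 2: $f^{(2j-1)}\ge0$, with $j\le k$.** Since $f(y)<f(x)$, we have $j\ge2$. Let $\pi$ be the monic orthogonal polynomial of degree $j-2$ on $[-1,x]$ for the weight

$$\omega(s)=(s+1)(x-s)(y-s).$$

Its zeros $s_i$ are simple and lie in $(-1,x)$. Consider the interpolatory rule for $\int$ with the $j+1$ nodes $-1,s_1,\dots,s_{j-2},x,y$. Division by $\omega\pi$ and orthogonality show that it is exact up to degree $2j-2$.

Apply the rule to

$$(x-s)(y-s)\pi^2,\qquad \omega\pi^2/(s-s_i)^2,\qquad (s+1)(x-s)\pi^2.$$

Each has a positive integral and vanishes at all nodes but one. It follows that the weights at $-1$ and at the $s_i$ are positive, while the weight $w_y$ at $y$ is negative.

Let $p$ interpolate $f$ once at $-1,x,y$ and twice at each $s_i$. The node polynomial is $\omega\pi^2\ge0$ on $[-1,x]$, so $f\ge p$ there. Consequently,

$$\int f\ge w_xf(x)+w_yf(y)\ge(w_x+w_y)f(x).$$

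To bound the last factor, put $q(s)=(s+1)\pi(s)^2$. Let $\lambda$ be the affine function with $\lambda q=1$ at both $x$ and $y$. Since $q(y)>q(x)>0$, the function $\lambda$ is decreasing, and $\lambda\ge1/q(x)$ on $[-1,x]$. Therefore

$$w_x+w_y=\int\lambda q\ge\frac1{q(x)}\int q\ge\frac{x+1}{j(j-1)}.$$

The last step applies the Lobatto rule to $q$, which is nonnegative on $[-1,x]$ and has degree $2j-3$. Finally, $j(j-1)\le\kappa$. □

Define

$$r(x)=\min\{1,[1+\kappa x]^+\},\qquad\beta(\eta)=\min\{\bar p_0(\eta),\ Er(\eta)\}.$$

On $\mathscr S_1$ we have $\beta=1-U_{k,1}$.

**Lemma 3.** *If $\psi$ satisfies the sign condition on $[-1,L]$, then $E\psi(\eta)\ge\psi(0)\beta(\eta)$ for every bounded $\eta\le L$.*

*Proof.* We may assume $\psi(0)>0$, and normalize to $\psi(0)=1$. Put $a=\min_{[0,L]}\psi'$ and $a^*=\max\{a,\kappa\}$. By Lemma 2,

$$\psi'(x)\le\max\Big\{a,\ \frac{\kappa\psi(x)}{x+1}\Big\}\qquad(-1<x<0).$$

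Let $D(x)=\psi(x)-1-a^*x$. Wherever $D<0$ in $(-1,0)$, we have $\psi(x)<1+x$, and hence $D'(x)\le0$. A negative value of $D$ would therefore persist up to zero, contradicting $D(0)=0$. Since $a^*\ge1$ and $\psi\ge0$, we conclude that

$$\psi(x)\ge[1+a^*x]^+\qquad(x\le0).$$

On $[0,L]$ we have $\psi(x)\ge1+ax$. If $a\ge\kappa$, these bounds give $\psi(x)\ge[1+ax]^+$ on $(-\infty,L]$, and (1) applies. Otherwise they give $\psi\ge r$ on $(-\infty,L]$. □

## Appendix B: Proof of Proposition 2

We find a loss tangent to the boundary of $\{g\ge c\}$ and show that it violates the sign condition. Such a loss can produce the required pattern. We then place this pattern on a small fraction of the data.

Rescale to $R=1$. Since $AUC(\xi)>bAUC(\xi)$, we have $P(\xi>0)>0$, and $\beta$ is continuous at $\xi$. Replace $\xi$ by $\min\{\xi,L\}$, where $L>0$ is slightly below its essential supremum. Keeping $c$ fixed, we can then choose $b\in(0,1)$ so that

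$$-1\le\xi\le L,\qquad P(\xi=L)>0,\qquad g(\xi)\ge c,\qquad1-c<b<\beta(\xi).$$

**Step 1: A tangent loss on a grid.** For an integer $d\ge1$, let $\Delta=(L+1)/d$ and $v_i=-1+i\Delta$ for $0\le i\le d$. Identify a law on this grid with its tail vector $\tau$, where $\tau_i$ is the mass of $[v_i,L]$ for $1\le i\le d$. These vectors form the simplex

$$\mathcal P=\{\tau\in\mathbb R^d:\ 1\ge\tau_1\ge\dots\ge\tau_d\ge0\}.$$

Let $S\subset\mathcal P$ be the set of laws with $g\ge c$. It contains the law $\tau^\xi$ of $\xi$ rounded down to the grid. Let $\tau^b$ put mass $b$ at the first nonnegative grid point and mass $1-b$ at $-1$. Its AUC is $1-b<c$, so $\tau^b\notin S$.

As in the passage from an acceptance set to a risk measure [1], but applied to tail vectors, define

$$\rho(\tau)=\inf_{\tau'\in S}\max_i(\tau_i-\tau'_i),\qquad\tau\in\mathbb R^d.$$

This function is finite, nondecreasing and 1-Lipschitz in the maximum norm. It satisfies $\rho(\tau+s\mathbf1)=\rho(\tau)+s$. For $\tau\in\mathcal P$, monotonicity and law invariance give

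$$\rho(\tau)<0\ \Rightarrow\ \tau\in S,\qquad\rho(\tau)>0\ \Rightarrow\ \tau\notin S. \tag{4}$$

Thus $\rho(\tau^\xi)\le0\le\rho(\tau^b)$.

Because $P(\xi=L)>0$ and $b<1$, the vectors

$$\tau^0_i=\tau^\xi_i-i\nu,\qquad\tau^1_i=\tau^b_i+(d+1-i)\nu$$

lie in the interior of $\mathcal P$ for sufficiently small $\nu\in(0,d^{-2})$. They satisfy $\rho(\tau^0)<0<\rho(\tau^1)$. Put $e=\tau^1-\tau^0$, and let $\bar\tau$ be the last zero of $\rho$ on the segment from $\tau^0$ to $\tau^1$.

By Rademacher's theorem, $\rho$ is differentiable almost everywhere. Every ball around $\bar\tau$ contains a point $\tau'$ of differentiability with $\nabla\rho(\tau')^Te>0$. Otherwise $\rho$ would be nonincreasing in direction $e$ throughout the ball, contrary to the choice of $\bar\tau$.

Choose such a $\tau'$ close enough to $\bar\tau$ that $\tau^*=\tau'-\rho(\tau')\mathbf1$ is interior to $\mathcal P$. Then $\rho(\tau^*)=0$, and $\rho$ is differentiable at $\tau^*$ with the same gradient $\sigma$. We have $\sigma\ge0$ and $\sum_i\sigma_i=1$. Define

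$$\phi_d(x)=\sum_{i\ge1:\ v_i\le x}\sigma_i.$$

The expectation of $\phi_d$ under a grid law $\tau$ is $\sigma^T\tau$. Therefore $\sigma^Te>0$ yields

$$E\phi_d(\xi)\le b\,\phi_d(\Delta)+2/d. \tag{5}$$

**Step 2: A smooth loss violating the sign condition.** By Helly's selection theorem, a subsequence of $(\phi_d)$ converges at every point to a nondecreasing $\phi:\mathbb R\to[0,1]$ with $\phi(L)=1$. From now on, $d$ belongs to this subsequence. By (5),

$$0<P(\xi=L)\le E\phi(\xi)\le b\,\phi(0+).$$

Choose $\epsilon\in(0,L)$ with $\beta(\xi-\epsilon)>b$. Let $W$ have a smooth density with compact support in $(0,\epsilon)$, and put $\psi(x)=E\phi(x+W)$. This function is smooth and nondecreasing, with values in $[0,1]$. It satisfies $\psi(0)\ge\phi(0+)>0$ and $\psi(x-\epsilon)\le\phi(x)$. Hence

$$E\psi(\xi-\epsilon)\le b\,\phi(0+)<\psi(0)\,\beta(\xi-\epsilon).$$

By Lemma 3, $\psi$ violates the sign condition on $J=[-1,L-\epsilon]$.

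**Step 3: Producing the pattern with $\psi$.** We claim that there are a number $\theta$ and a random affine map $\ell:[0,1]^n\to\operatorname{int}J$, drawn from finitely many such maps, with

$$E\psi(\ell(t))<\theta\quad(t\in A),\qquad E\psi(\ell(t))>\theta\quad(t\in B). \tag{6}$$

Suppose not. In $C(A\cup B)$, let $K$ be the convex hull of all functions $\psi\circ\ell-\theta$, where $\ell$ is such an affine map and $\theta\in\mathbb R$. Then $K$ misses the open convex cone $O$ of functions that are negative on $A$ and positive on $B$.

The Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $A\cup B$ whose integral is nonnegative on $K$ and negative on $O$. Since $\theta$ is free, $\mu$ has total mass zero. Since $-\Pi\in O$, we have $\int\Pi\,d\mu>0$.

Let $m$ be the least integer for which the form

$$M_m(s)=\int(s^Tt)^m\,d\mu(t)$$

is not identically zero. All moments of $\mu$ of degree below $m$ vanish, so $1\le m\le2k$. For $x\in\operatorname{int}J$, $s\in\mathbb R^n$ and small $\alpha>0$, we have $\int\psi(x+\alpha s^Tt)\,d\mu(t)\ge0$. Taylor expansion in $\alpha$ gives

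$$\psi^{(m)}(x)\,M_m(s)\ge0.$$

There are three possibilities.

- If $m$ is odd, replacing $s$ by $-s$ gives $\psi^{(m)}=0$ on $J$. Hence $\psi^{(2k)}=0$ there.
- If $m$ is even and $m<2k$, then $\psi^{(m)}$ has constant sign on $J$.
- If $m=2k$, then $M_m(1,0,\dots,0)=\int\Pi\,d\mu>0$. Hence $\psi^{(2k)}\ge0$ on $J$.

Each contradicts Step 2, which proves (6).

**Step 4: Transferring the pattern to $g$.** Take $W$ independent of $\ell$, and let $Y(t)=\ell(t)+W\in(-1,L)$. The densities of the variables $Y(t)$ are bounded by a constant $C$ independent of $t$.

Round $Y(t)$ up to the grid when $t\in A$, and down when $t\in B$. Let $\tau(t)$ be the resulting tail vector. Since $\phi_d$ increases from zero to one,

$$\big|\sigma^T\tau(t)-E\psi(\ell(t))\big|\le C\int_{-1}^L|\phi_d-\phi|+C\Delta.$$

The right side tends to zero. By (6) and compactness, we can fix $d$ and $\gamma>0$ such that $\sigma^T\tau(t)-\theta$ is at most $-\gamma$ on $A$ and at least $\gamma$ on $B$.

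For small $\delta>0$, the vector $(\tau^*-\delta\theta\mathbf1)/(1-\delta)$ lies in $\mathcal P$. Define a linear model as follows. With probability $\delta$, let $\zeta=Y$. Otherwise, let $\zeta$ be constant in $t$, with its value drawn from this grid law.

After the same rounding, $\zeta(t)$ has tail vector $\tau^*+\delta(\tau(t)-\theta\mathbf1)$. Differentiability at $\tau^*$ gives, uniformly on $A\cup B$,

$$\rho\big(\tau^*+\delta(\tau(t)-\theta\mathbf1)\big)=\delta\big(\sigma^T\tau(t)-\theta\big)+o(\delta).$$

Fix $\delta$ so small that this is at most $-\delta\gamma/2$ on $A$ and at least $\delta\gamma/2$ on $B$.

Every entry of these tail vectors is the probability that the coefficient vector of $\zeta$ lies in an open or closed half-space. Empirical probabilities of half-spaces converge uniformly to their true values [17]. We can therefore replace the law of the coefficients by that of a finite sample, changing every entry by less than $\delta\gamma/4$. Since $\rho$ is 1-Lipschitz, its signs are preserved.

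By (4), the error rounded up has $g\ge c$ for $t\in A$, and the error rounded down has $g<c$ for $t\in B$. Monotonicity of $g$ now gives (3). □

## References

1. Artzner P, Delbaen F, Eber JM, Heath D (1999) Coherent measures of risk. Mathematical Finance 9
2. Auer P, Herbster M, Warmuth MK (1996) Exponentially many local minima for single neurons. Advances in Neural Information Processing Systems 8
3. Bessenyei M, Páles Z (2002) Higher-order generalizations of Hadamard's inequality. Publicationes Mathematicae Debrecen 61
4. Christof C (2020) On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. arXiv:2011.03293
5. Cybenko G (1989) Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals and Systems 2
6. Davis PJ, Rabinowitz P (1984) Methods of Numerical Integration, 2nd edn. Academic Press
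7. Delbaen F (2002) Coherent risk measures on general probability spaces. In: Advances in Finance and Stochastics, Springer
8. Föllmer H, Schied A (2016) Stochastic Finance, 4th edn. De Gruyter
9. Jia S, Wang K, Xu R (2026) Persuasion by parts. arXiv:2611.02845
10. Kusuoka S (2001) On law invariant coherent risk measures. Advances in Mathematical Economics 3
11. Leshno M, Lin VY, Pinkus A, Schocken S (1993) Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6
12. Machina MJ (1982) "Expected utility" analysis without the independence axiom. Econometrica 50
13. Mafusalov A, Uryasev S (2018) Buffered probability of exceedance: mathematical properties and optimization. SIAM Journal on Optimization 28
14. Mao T, Wang R (2020) Risk aversion in regulatory capital principles. SIAM Journal on Financial Mathematics 11
15. Norton M, Uryasev S (2019) Maximization of AUC and Buffered AUC in binary classification. Mathematical Programming 174
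16. Shiina M, Ikeda S, Takano Y (2026) Buffered AUC maximization for scoring systems via mixed-integer optimization. arXiv:2601.05544
17. Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 16
18. Wu S, Flach P (2005) A scored AUC metric for classifier evaluation and selection. Second Workshop on ROC Analysis in Machine Learning
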